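# Noisy Matrix Decomposition with Bounded Memory: Minimax Rates for the Low Rank Component

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how well a one-pass algorithm with $b$ bits of memory can recover the low rank part of a sparse plus low rank $p\times p$ matrix from $T$ noisy copies. Suppose the low rank part is diffuse and has rank $r$, and the sparse part has $s$ well-spread entries with random signs. Then the noise contributes $\tilde\Theta\big(\frac{rp}{T}(1+\frac sb)\big)$ to the minimax squared error, for every $b$ above roughly $rp$. The same rate holds for arbitrary signs when $s\le p^{3/2}$. The batch rate therefore requires as much memory as the sparse part would occupy, although that part is never reported. With nearly linear memory, its presence multiplies the required sample size by up to $p^{1-o(1)}$. The lower bound combines moment matching at many scales with a stopping-time argument. The matching algorithm is a power method with a sampled shrinkage correction.

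## 1 Introduction

Online methods process each observation once and then discard it. A basic question is how much accuracy this costs.

Sedghi, Anandkumar and Jonckheere (2014) study this question for the decomposition of a matrix into a sparse part $S^*$ and a low rank part $L^*$. Under independent noise, they state a rate of $\tilde O((s+r)p/T)$, plus an approximation error, for their method REASON 2. The batch rate is $\tilde O((s+rp)/T)$ (Agarwal et al., 2012). They emphasize the errors of the individual components, and conjecture that their bound cannot be improved online.

In this model the running mean is a sufficient statistic, so an online method that stores $p^2$ numbers loses nothing. A gap between online and batch estimation must come from a limit on memory. In this paper we find that gap for the low rank component, at every memory size.

**Theoretical implications:** The sparse part raises the error for $L^*$ from $rp/T$ to $(rp/T)(1+s/b)$. With just enough memory to hold $L^*$, the rate is $(s+rp)/T$. So for this component, the term $sp/T$ of Sedghi et al. can be reduced by a factor $p$ with minimal memory, and no further. Beyond that point, it decreases in inverse proportion to the memory. See Table 1.

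**Practical implications:** A fixed pattern of small biases, such as miscalibrated sensors, can make low-memory PCA polynomially less efficient. This happens even when the biases are independent, symmetric and far below the noise level of one sample.

**Related Work: Matrix Decomposition:** We use the spikiness condition of Agarwal et al. (2012), the row and column sparsity of Chandrasekaran et al. (2011), and random signs as in Candès et al. (2011). These works do not restrict memory.

**Related Work: Streaming PCA:** Without a sparse part, nearly linear memory costs only logarithmic factors in spiked models (Mitliagkas et al., 2013; Hardt and Price, 2014). Diakonikolas et al. (2023) give a low-memory method that tolerates a fraction of corrupted samples. Here the same corruption is present in every sample.

**Related Work: Lower Bounds:** Information constraints are known to hinder the estimation or detection of a sparse *signal* (Braverman et al., 2016; Acharya et al., 2023; Garg et al., 2026). Such results concern $S^*$ and do not bound the error for $L^*$. For a rank one signal of norm $\lambda$, Dudeja and Hsu (2024) show that $T\lambda^2b\gtrsim p^2$ is necessary, which is no stronger than the batch requirement when $b\ge p$. Kacham and Woodruff (2023) prove a nearly logarithmic bound on rounds of linear measurements. We know of no earlier polynomial gap for $L^*$ in this model once the memory can hold $L^*$.

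**Overview of Proof Techniques:** A $b$-bit update extracts at most $b$ bits from a sample, so most entries receive little attention. We show that the sparse part can absorb a change in $L^*$ at a scale that the algorithm has not resolved. The upper bound reverses this: it estimates the total effect of each scale from a random subset of entries.

| Result | Memory | Squared error for $L^*$ |
|---|---|---|
| REASON 2, as stated | $p^2$ numbers | $(s+r)p/T+s\alpha^2/p^2$ |
| Agarwal et al. (2012) | $p^2$ numbers | $(s+rp)/T+s\alpha^2/p^2$ |
| This paper, upper and lower bound | $b$ bits | $(rp/T)(1+s/b)+rd^2\alpha^2/p^2$ |

*Table 1: Rates at unit noise without logarithms, for $s=dp$ and $rd\le p$. The first two rows bound the sum of both errors and allow any support of size $s$. The last row is for random signs, or for $d\le\sqrt p$.*

### 1.1 Notation

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and largest-entry norms. A single index $j$ denotes a matrix entry, and $E_j$ is the corresponding basis matrix. Let $p\ge2$ and $\ell=\log(pT)$. A tilde hides powers of $\ell$. The letters $c,C$ denote positive absolute constants that may change from line to line. Finally, $\mathrm{Shrink}_\kappa(x)=\mathrm{sign}(x)(|x|-\kappa)_+$.

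## 2 Problem Formulation

The samples are
$$X_k=L^*+S^*+\sigma N_k,\qquad k=1,\dots,T,$$
where the $N_k$ have independent standard Gaussian entries.

A *$b$-bit algorithm* keeps a state $W_k\in\{0,1\}^b$. The state $W_k$ is any measurable function of $k$, $W_{k-1}$, $X_k$ and a random seed. The estimate $\hat L$ is a function of $W_T$ and the seed. Our lower bounds remain valid if the updates and the estimate may read all earlier states.

**Assumption A1: Diffuse low rank part.** $\mathrm{rank}(L^*)\le r$ and $\|L^*\|_\infty\le\alpha/p$, where $1\le r\le p$.

**Assumption A2: Spread sparse part.** Each row and column of $S^*$ has at most $d$ nonzero entries, of any size. Here $1\le d\le p$, and we put $s=dp$.

Let $\mathcal R$ be the minimax value of $\mathbb E\|\hat L-L^*\|_F^2$ over $b$-bit algorithms and pairs satisfying A1 and A2. Let $\mathcal R_\pm$ be the same value when the entries of $S^*$ are multiplied by independent fair signs, drawn once before the stream starts. Then $\mathcal R_\pm\le\mathcal R\le\alpha^2$. The rate of interest is
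$$\Psi=\min\Big\{\alpha^2,\ \frac{\sigma^2rp}{T}\Big(1+\frac sb\Big)+\frac{rd^2\alpha^2}{p^2}\Big\}.$$
Outside theorem statements, we rescale to $\sigma=1$ and write $a=\alpha/p$.

## 3 Sparse Component with Arbitrary Signs

### 3.1 Epoch-based Power Method with Sampled Shrinkage

Each epoch defines a matrix $Y$ close to $L^*$, and multiplies by it without storing it. Choose the parameters as follows, with sufficiently large constants:

- $q=\lceil C\ell\rceil$, and $J\ge0$ is the least integer with $2^J\ge C\ell^2p^2/b$.
- The epoch length $T_0$ is the largest multiple of $2^J$ with $(q+1)T_0\le T$. If $T_0=0$, we output zero.
- $i_0\ge0$ is the least integer with $2^{i_0}\ge2^J/d$, and $\nu_i=C\sqrt{\ell2^i/T_0}$.

Clip all sample entries at $\pm(1+C\sqrt\ell)$. Divide the entries into $2^J$ strips of size at most $\lceil p^2/2^J\rceil$, and each epoch into $2^J$ equal time slots. For an entry $j$ in strip $u$, the *level-$i$ window* is the dyadic block of $2^{J-i}$ slots containing slot $u$. Let $\bar x_{j,i}$ be the average of entry $j$ over this window. Put $y_{j,i}=\mathrm{Shrink}_{a+\nu_i}(\bar x_{j,i})$ for $i\le J$, and $y_{j,J+1}=0$.

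When a window of level $i\ge i_0$ opens, toss an independent coin $\xi_{j,i}\sim\mathrm{Bernoulli}(2^{i-J})$ for each of its entries. Track the entry during that window only if $\xi_{j,i}=1$. Since the windows are nested, tracking gives both $y_{j,i}$ and $y_{j,i+1}$. Define
$$Y_j=\bar x_{j,0}-\sum_{i=i_0}^{J}2^{J-i}\,\xi_{j,i}\,(y_{j,i}-y_{j,i+1}).\tag{1}$$

**Algorithm 1.**

1. Draw a standard Gaussian matrix $Z_0\in\mathbb R^{2p\times2r}$.
2. In epoch $t=1,\dots,q+1$, let $A_t=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$ and accumulate $Z_t=A_tZ_{t-1}$. Add the first term of (1) sample by sample, and each other term when its window closes.
3. Return the upper right block of $(Z_q^{+})^\top Z_{q+1}^\top$, clipped entrywise to $[-a,a]$. Here $Z_q^+$ is the pseudoinverse.

### 3.2 High-dimensional Guarantees

**Theorem 1.** *If $b\ge rp$, $d\ge6\log p$ and $T\ge p\log p$, then*
$$\mathcal R\ \ge\ c\,\min\Big\{\alpha^2,\ \frac{\sigma^2rp}{T}\Big(1+\frac sb\Big)\Big\}.$$

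**Theorem 2.** *If $\alpha\le\sigma$ and $b\ge Crp\ell^3$, then Algorithm 1 can be run with $b$ bits. Under A1 and A2 it satisfies*
$$\mathbb E\|\hat L-L^*\|_F^2\le C\ell^8\Big(\Psi+\frac{\sigma^2rd^2}{T}\Big).$$

Appendices A and C contain the proofs.

**Remark on the signal level:** The condition $\alpha\le\sigma$ includes the usual scaling, with unit noise and entries of $L^*$ of size $1/p$.

**Remark on the last term:** The term $rd^2/T$ arises because $d$ undetectable entries in a row can share a sign. It is dominated by $rp/T$ when $d\le\sqrt p$.

## 4 Extension to Random Signs

The hard instance for Theorem 1 chooses $S^*$ to cancel $L^*$ on average. Random signs rule this out, and they remove the last term of Theorem 2. The cost of limited memory nevertheless stays the same.

**Theorem 3.** *If $\alpha\le\sigma$, $rd\le p$ and $b\ge Crp\ell^3$, then*
$$c\,\ell^{-13}\,\Psi\ \le\ \mathcal R_\pm\ \le\ C\ell^{8}\,\Psi .$$
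*For the lower bound, $b\ge rp$ suffices. Its memory term already holds for a matrix $S^*$ with i.i.d. symmetric entries, independent of $L^*$, whose law is known to the algorithm.*

Appendix B proves the lower bound, and Appendix C the upper bound. Since $\mathcal R_\pm\le\mathcal R$, Theorems 2 and 3 give the following.

**Corollary 1.** *Under the conditions of Theorem 3, if $d\le\sqrt p$, then $\mathcal R=\tilde\Theta(\Psi)$.*

**Comparison with the batch result:** Take $r=\alpha=\sigma=1$, random signs, $d=p^{0.9}$ and target error $p^{-0.1}$. With unlimited memory, $\tilde\Theta(p^{1.1})$ samples are needed. The same number suffices with $\tilde O(p)$ bits if $S^*=0$. With both the sparse part and $\tilde O(p)$ bits, the requirement is $\tilde\Theta(p^2)$.

## 5 Proof Ideas and Discussion

### 5.1 Proof Ideas for the Lower Bounds

1. For Theorem 1, add $\eta$ to a group of $g$ entries and subtract $g\eta$ from a random one. The result has mean zero and no preferred direction. Such perturbations are hard to detect under information constraints (Acharya et al., 2020).

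2. For Theorem 3, each entry of $S^*$ is a sum of sparse layers at geometrically decreasing scales. Reweighting any one layer imitates a shift of the entry on all polynomials of degree $O(\ell)$. This is moment matching, as in Lepski et al. (1999) and, for location with outliers, Kotekal and Gao (2025).

3. At the finest scale, even the full data cannot distinguish the reweighting from a shift. At the coarsest scale, the reweighting barely changes the prior. We pass between them one scale at a time.

4. The difference between two adjacent scales is invisible until the algorithm has paid enough attention to the entry. We treat that moment as a query. Contributions from different queries are nearly orthogonal, as in the decision tree inequality of O'Donnell and Servedio (2007). The memory bound limits the number of queries.

### 5.2 Proof Ideas for Algorithm 1

Formula (1) is a multilevel estimator (Giles, 2008) built from sampled entries (Achlioptas and McSherry, 2007). Doubling a window halves the squared size of the correction, and also halves the number of entries we can track. Every level therefore obeys the same variance bound. The final step adapts the range finder of Halko et al. (2011) to a matrix that changes between epochs.

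## 6 Conclusion

A sparse component raises the noise term for the low rank component by the factor $1+s/b$, up to logarithms. We have not optimized those logarithms. Our upper bound uses the row and column condition A2, and for arbitrary signs we have matched it only when $d\le\sqrt p$. Arbitrary supports, several passes, and the vector samples of latent graphical models are not settled here.

## Appendix A: Proof of Theorem 1

Our lower bounds are bounds on a Bayes risk, so we may fix the seed. Let $P_M$ be the law of the trajectory $(W_1,\dots,W_T)$ when the samples have mean $M$.

Given an integer $n\in[p/(2r),p/r]$, choose $r$ disjoint blocks of $n$ columns. A *cell* $v$ is the intersection of a row with a block, and $\mathbf 1_v$ is its indicator matrix. There are $rp$ cells. Every matrix $\sum_v\mu_v\mathbf 1_v$ with $\mu_v\in[0,a]$ satisfies A1.

We use Assouad's argument in the following form. Let $L^*=\eta\sum_vz_v\mathbf 1_v$ with independent fair bits $z_v$. Let $Q_v^0,Q_v^1$ be the laws of the trajectory given $z_v=0,1$. Suppose that
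$$\frac1{rp}\sum_v\mathrm{KL}(Q_v^0\|Q_v^1)\le\frac18,\qquad \mathbb P(\text{A2 fails})\le\frac18.\tag{2}$$
Decode $z_v$ by rounding the average of $\hat L/\eta$ on $v$. By Pinsker's inequality, the expected fraction of wrong bits is at least $3/8$. At least $1/4$ remains on the event that A2 holds. A wrong bit costs at least $n\eta^2/4$, so the minimax risk is at least $p^2\eta^2/32$.

### A.1 Two Lemmas

**Lemma 1.** *For every $b$, $\mathcal R_\pm\ge c\min\{\alpha^2,rp/T\}$. If $rd\le p$, then also $\mathcal R_\pm\ge rd^2a^2/4$.*

*Proof.* Take $S^*=0$, $n=\lfloor p/r\rfloor$ and $\eta^2=\min\{a^2,1/(4nT)\}$. Each divergence in (2) is at most $Tn\eta^2/2\le1/8$, which gives the first claim.

For the second, let $L^*$ be either zero or equal to $a$ on $r$ disjoint diagonal $d\times d$ blocks. Give $S^*$ independent $\mathcal N(0,K^2)$ entries on these blocks. As $K\to\infty$, the total variation distance between the two cases tends to zero. ∎

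**Lemma 2.** *Let $N$ be a standard Gaussian vector, let $F$ take at most $2^b$ values, and let $P_\delta$ be the law of $F(N+\delta)$. There is a matrix $\Gamma\succeq0$ with $\operatorname{Tr}\Gamma\le2b$ such that, whenever $t=\|\delta\|\le1$,*
$$\mathrm{KL}(P_0\|P_\delta)\le4\,\delta^\top\Gamma\delta+e^{-1/(8t^2)}.$$

This is a finite-difference form of the Fisher information bound of Barnes et al. (2020).

*Proof.* Put $W=F(N)$. Talagrand's inequality (1996) states that any law can be coupled to the standard Gaussian with mean squared distance at most twice its divergence from that Gaussian. Apply it conditionally on $W$. This gives a standard Gaussian $G$, independent of $W$, with $\mathbb E\|N-G\|^2\le2b$.

Let $\Gamma=\mathbb E(N-G)(N-G)^\top$, $D=\langle\delta,N-G\rangle$ and $\Delta=\mathbb E[D^2\mid W]^{1/2}$. With $\lambda(x)=e^{\langle\delta,x\rangle-t^2/2}$, the likelihood ratio is
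$$R=\mathbb E[\lambda(N)\mid W]=\mathbb E[\lambda(G)e^D\mid W].$$
Given $W$, the variable $\lambda(G)$ has mean $1$ and second moment at most $4$. Jensen and Cauchy–Schwarz give $R\ge e^{-2\Delta}$. Since $\min(e^x,e)$ is $e$-Lipschitz, we also have $R\le1+e\Delta+\beta$, where $\beta=\mathbb E[(\lambda(N)-e)_+\mid W]$.

These two bounds imply $R-1-\log R\le4\Delta^2+\beta$. The left side has mean $\mathrm{KL}(P_0\|P_\delta)$. Finally, $\mathbb E\beta\le\mathbb P(\mathcal N(t^2/2,t^2)>1)\le e^{-1/(8t^2)}$. ∎

### A.2 The Construction

By Lemma 1, we need only the term containing $s/b$, and we may assume $d\ge3r$. Put
$$g=\lceil2p/d\rceil\le 3p/d,\qquad n=g\Big\lfloor\frac p{rg}\Big\rfloor,\qquad \eta^2=\min\Big\{a^2,\frac{rp}{256\,gbT}\Big\}.$$
Split each cell into groups of $g$ entries, and independently mark one uniform entry in each group. Let $H_v$ be the indicator matrix of the marks in $v$. Set
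$$L^*=\eta\sum_vz_v\mathbf 1_v,\qquad S^*=-g\eta\sum_vz_vH_v.$$
Each row of $S^*$ has at most $d/2$ nonzero entries. The count in a column is binomial with mean at most $d/4$. Hence A2 fails with probability at most $pe^{-d/3}\le1/p\le1/8$.

The mean of the samples is $M=\sum_vz_v\delta_v$, where $\delta_v=\eta(\mathbf 1_v-gH_v)$. As a vector, $\delta_v$ has mean zero and covariance at most $g\eta^2$ times the identity on $v$. Also $\|\delta_v\|_F^2\le ng\eta^2\le p/(256T)$.

Apply Lemma 2 to every update and use the chain rule. For each $M'$, this gives $\Gamma(M')\succeq0$ of trace at most $2bT$ with
$$\mathrm{KL}(P_{M'}\|P_{M'+\delta_v})\le4\,\delta_v^\top\Gamma(M')\delta_v+Te^{-32T/p}.$$
The last term is at most $1/16$, because $T\ge p\log p$.

Take $M'=M-z_v\delta_v$. It is independent of $\delta_v$ and has the law of $M$ given $z_v=0$. Write $\operatorname{Tr}_v$ for the sum of the diagonal entries indexed by $v$. Convexity of the divergence gives
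$$\mathrm{KL}(Q_v^0\|Q_v^1)\le8g\eta^2\,\mathbb E\operatorname{Tr}_v\Gamma(M)+\tfrac1{16}.$$
The average over $v$ is at most $16g\eta^2bT/(rp)+1/16\le1/8$. So (2) holds, and
$$\mathcal R\ge p^2\eta^2/32\ge c\min\{\alpha^2,\ rps/(bT)\}.\qquad∎$$

## Appendix B: Proof of the Lower Bound in Theorem 3

### B.1 Proof Outline

By Lemma 1, it suffices to prove
$$\mathcal R_\pm\ge c\,\ell^{-13}\min\{\alpha^2,\ rps/(bT)\}.\tag{3}$$
Let $m=\lceil C_0\ell\rceil$ for a large absolute constant $C_0$. If $b>s$ or $d<m^3$, then $s/b\le m^3$ and Lemma 1 gives (3).

Otherwise, keep $m$ fixed and replace $T$ by $\max\{T,\lceil m^2sp/b\rceil\}$. This can only help the algorithm. The new value is at most $e^{4\ell}$, so we now have
$$rp\le b\le s,\qquad d\ge m^3,\qquad T\ge m^2sp/b,\qquad Tp^2e^{-m}\le1/4.\tag{4}$$

**The prior.** Let $\rho=d/(4mp)$. Let $U$ be zero with probability $1-\rho$, and uniform on $[-1,1]$ otherwise. Put $\tau_i=2^{-i}p/\sqrt{Tb}$. In this appendix, $J$ is the first index with $\tau_J\le1/(4\sqrt T)$. Then
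$$J+1\le m,\qquad \tau_J>1/(8\sqrt T),\qquad \tau_0^2\le1/(m^2d)\le m^{-5}.$$
With independent copies $U_{j,i}$ of $U$, and cells of size $n=\lfloor p/r\rfloor$, set
$$S^*_j=\sum_{i=0}^J\tau_iU_{j,i},\qquad L^*=\sum_v\mu_v\mathbf 1_v,\qquad M=L^*+S^*.$$
The entries of $S^*$ are i.i.d. and symmetric, so their signs are independent and fair given their magnitudes. Each is nonzero with probability at most $d/(4p)$. Hence A2 fails with probability at most $2pe^{-d/3}\le e^{-2m}$.

**Proposition 1.** *Assume (4). For each cell, let $h_v\in[0,1]$ be a function of the trajectory, and let $G_v(\mu)$ be its mean over $S^*$ and the noise. For every $\mu\in[0,a]^{rp}$,*
$$\frac1{rp}\sum_v\Big|\frac{\partial G_v}{\partial\mu_v}(\mu)\Big|\le\Lambda:=Cm^{11/2}\sqrt{\frac{Tb}{rd}}.$$

The proposition rests on two lemmas.

**Lemma 3.** *There is a function $\phi$ with $\mathbb E[\phi(U)P(U)]=\mathbb EP'(U)$ for every polynomial $P$ of degree at most $m$. Its norm $\Phi=\|\phi(U)\|_{L^2}$ satisfies $1\le\Phi^2\le16m^5p/d$.*

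**Lemma 4.** *Let $F$ take at most $2^b$ values, and let $\pi_M$ be the law of $F(M+N)$. There are functions $\gamma_j\ge0$ with the following properties.*

*(i) $\sum_j\gamma_j(M)\le b$.*

*(ii) If $\|M-M'\|_F^2\le1/(16m)$, then $\gamma_j(M')\le e\gamma_j(M)+be^{-m}$.*

*(iii) The ratio $R(z)=\pi_{M+zE_j}(W)/\pi_M(W)$ extends to an entire function of $z$. For complex $|z|\le1/(24m^2)$,*
$$\mathbb E_{W\sim\pi_M}|R(z)|^m\le\exp\big(48^2m^4|z|^2\gamma_j(M)+e^{-m}\big).$$

We call $\gamma_j$ the *attention* that the update pays to entry $j$.

### B.2 Proof of (3) from Proposition 1

Put $\eta=\min\{a,1/(16\Lambda)\}$, and draw $\mu$ uniformly from $[0,\eta]^{rp}$. Let $h_v$ be the average of $\hat L/\eta$ on $v$, clipped to $[0,1]$.

Fix all coordinates except $\mu_v$. Then $G_v$ differs from its value at $\mu_v=0$ by at most $\int_0^\eta|\partial G_v/\partial\mu_v|\,d\mu_v$. A uniform variable on $[0,1]$ has mean distance at least $1/4$ from any constant. Therefore
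$$\frac1{rp}\sum_v\mathbb E\,|h_v-\mu_v/\eta|\ \ge\ \frac1{rp}\sum_v\mathbb E\,|G_v(\mu)-\mu_v/\eta|\ \ge\ \frac14-\eta\Lambda\ \ge\ \frac3{16}.$$
At least $1/8$ remains on the event that A2 holds. Since $\|\hat L-L^*\|_F^2\ge n\sum_v(\eta h_v-\mu_v)^2$, Cauchy–Schwarz gives
$$\mathcal R_\pm\ge p^2\eta^2/128\ge c\min\{\alpha^2,\ m^{-11}rps/(bT)\}.$$
If $T$ was not enlarged, this implies (3). If it was, the second term in the minimum is at least $m^{-13}/2$, and (3) follows from $\alpha\le1$. ∎

### B.3 Proof of Lemma 3

We have $\mathbb EP'(U)=(1-\rho)P'(0)+\rho\,(P(1)-P(-1))/2$. Bernstein's polynomial inequality gives $|P'(0)|\le m\max_{[-1,1]}|P|$. Expanding in Legendre polynomials gives
$$\max_{[-1,1]}|P|\le(m+1)\Big(\tfrac12\int_{-1}^1P^2\Big)^{1/2}\le(m+1)\rho^{-1/2}\|P(U)\|_{L^2}.$$
Thus $P\mapsto\mathbb EP'(U)$ has norm at most $2m^2/\sqrt\rho$ on polynomials of degree at most $m$. Let $\phi$ be its Riesz representer. Taking $P(x)=x$ shows $\Phi\ge1$. ∎

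### B.4 Proof of Lemma 4

Write $M+N=Z+G/\sqrt2$, where $Z\sim\mathcal N(M,\frac12\mathrm{Id})$ and $G$ is an independent standard Gaussian. Let $\iota_j(x)$ be the mutual information between $G_j$ and $F(x+G/\sqrt2)$. Define $\gamma_j(M)=\mathbb E\,\iota_j(Z)$.

(i) The $G_j$ are independent, so $\sum_j\iota_j(x)\le b$ for every $x$.

(ii) Consider the density ratio of $\mathcal N(M',\frac12\mathrm{Id})$ to $\mathcal N(M,\frac12\mathrm{Id})$. Under the first law, its logarithm is $\mathcal N(t^2/2,t^2)$ with $t^2\le1/(8m)$. So the ratio exceeds $e$ with probability at most $e^{-m}$. Now use $0\le\iota_j\le b$.

(iii) We have $R(z)=\mathbb E[\lambda\mid W]$, where $\lambda=\exp(\sqrt2zG_j-z^2)$ has mean $1$. This expression is entire in $z$.

Let $\lambda_1$ be $(\lambda-1)\mathbf 1\{|G_j|\le4m\}$ minus its mean, and let $\lambda_2=\lambda-1-\lambda_1$. Then $|\lambda_1|\le\kappa:=24m|z|\le1/m$. Since $\|\lambda\|_{L^{2m}}\le2$ and $\mathbb P(|G_j|>4m)\le2e^{-8m^2}$, Hölder's inequality gives $\|\lambda_2\|_{L^m}\le12e^{-4m}$.

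Put $y=\mathbb E[\lambda_1\mid W,Z]$. Then $\mathbb Ey=0$, and Pinsker's inequality gives $\mathbb E|y|^2\le2\kappa^2\gamma_j(M)$. For $|y|\le1/m$, Taylor's theorem gives $|1+y|^m\le1+m\operatorname{Re}y+2m^2|y|^2$. By Jensen and Minkowski,
$$\|R(z)\|_{L^m}\le\big(1+4m^2\kappa^2\gamma_j(M)\big)^{1/m}+12e^{-4m}.$$
Raising this to the power $m$ proves (iii). ∎

### B.5 Proof of Proposition 1

We use the following consequence of Cauchy's estimates.

**(T)** If an entire function is bounded by $2$ on the disc of radius $4$, then on $[-1,1]$ its Taylor remainder after degree $m$, and the derivative of that remainder, are at most $2\sum_{l>m}l4^{-l}\le e^{-m}$.

Fix $\mu$ and a cell $v$, and write $h=h_v$.

**Step 1: Replace the shift by the finest layer.** Let $f(M)$ be the mean of $h$ under $P_M$. Then $\partial G_v/\partial\mu_v=\sum_{j\in v}\mathbb E\,\partial_jf(M)$. The Gaussian likelihood ratio of all $T$ samples extends $f(M+zE_j)$ to an entire function, with modulus at most $e^{T|z|^2/2}$.

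Apply (T) and Lemma 3 to $f$ as a function of $U_{j,J}$. This gives
$$\big|\mathbb E\,\partial_jf(M)-\tau_J^{-1}\mathbb E[h\,\phi(U_{j,J})]\big|\le2e^{-m}\Phi/\tau_J.$$
Summed over $j\in v$, these errors are at most $C\Phi\sqrt T$.

Now telescope:
$$\frac{\phi(U_{j,J})}{\tau_J}=\frac{\phi(U_{j,0})}{\tau_0}+\sum_{i<J}\psi_{j,i},\qquad \psi_{j,i}=\frac{\phi(U_{j,i+1})}{\tau_{i+1}}-\frac{\phi(U_{j,i})}{\tau_i}.$$
The terms $\phi(U_{j,0})/\tau_0$ are independent and centered. Their sum over $v$ has $L^2$ norm $\sqrt n\,\Phi/\tau_0\le\Phi\sqrt{Tb/(rp)}$. Since $b\ge rp$,
$$\Big|\frac{\partial G_v}{\partial\mu_v}\Big|\le C\Phi\sqrt{\frac{Tb}{rp}}+\sum_{i<J}\Big|\mathbb E\Big[h\sum_{j\in v}\psi_{j,i}\Big]\Big|.\tag{5}$$

Fix $i<J$. Write $\psi_j=\psi_{j,i}$ and $\omega=\|\psi_j\|_{L^2}\le3\Phi/\tau_i$. Let $V_j=\tau_iU_{j,i}+\tau_{i+1}U_{j,i+1}$, so that $|V_j|\le\frac32\tau_i$. Applying Lemma 3 to each of the two layers gives
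$$\mathbb E[\psi_jP(V_j)]=0\quad\text{for all polynomials }P\text{ of degree at most }m.\tag{6}$$

**Step 2: Define the query times.** Let $M^v$ be $M$ with the entries of $v$ set to zero. Let $\gamma_{k,j}$ be the attention function of update $k$, given the earlier states. For $j\in v$, let $t_j$ be the largest $t\in\{0,\dots,T\}$ with
$$\sum_{k\le t}\gamma_{k,j}(M^v)\le\frac1{m^4\tau_i^2}.$$
Given $M^v$, this is a stopping time, because $\gamma_{k,j}$ is determined before sample $k$ arrives. The stopping rule does not involve any parameter inside $v$. Call $j$ *queried* if $t_j<T$, and denote this event by $A_j$.

**Step 3: Bound what is known at a query time.** Let $\mathcal G_j$ be generated by all the layer variables except $U_{j,i}$ and $U_{j,i+1}$. Put $M^-=M-V_jE_j$, which is $\mathcal G_j$-measurable.

Let $B_j\in\mathcal G_j$ be the event that the row of $j$ has more than $d$ other nonzero entries in $S^*$. Its probability is at most $e^{-2m}$. Outside $B_j$,
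$$\|M^--M^v\|_F^2\le2na^2+8(d+1)\tau_0^2\le\frac2{m^3}+\frac{16}{m^2}\le\frac1{16m}.\tag{7}$$
By Lemma 4(ii) and (4), we then have $\sum_{k\le t_j}\gamma_{k,j}(M^-)\le e/(m^4\tau_i^2)+1$.

Let $R(z)$ be the product, over $k\le t_j$, of the ratios in Lemma 4(iii) at base point $M^-$. Take $|z|\le6\tau_i$, which is within the range of that lemma. The $m$-th powers of the moduli of the partial products, divided by the accumulated bounds in (iii), form a supermartingale. Hence, outside $B_j$,
$$\mathbb E_{M^-}|R(z)|^m\le\exp\big(36\cdot48^2(e+1)+1\big)\le2^m.\tag{8}$$

Let $Y\in[0,1]$ be a function of $\mathcal G_j$ and the trajectory stopped at $t_j$. Its mean given all layer variables is $f_Y(V_j)$, where $f_Y(z)=\mathbb E_{M^-}[YR(z)]$. Outside $B_j$, this entire function is bounded by $2$ for $|z|\le6\tau_i$. By (T), it is within $e^{-m}$ of a polynomial of degree $m$ on the range of $V_j$.

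So (6) gives, for every $\mathcal G_j$-measurable $\chi$,
$$|\mathbb E[\psi_j\chi Y]|\le\omega\,\mathbb E\big[|\chi|(e^{-m}+\mathbf 1_{B_j})\big]\le2e^{-m}\omega\|\chi\|_{L^2}.\tag{9}$$

Next take $Y=\mathbf 1_{A_j}$. Outside $B_j$, Hölder's inequality and (8) give
$$f_Y(V_j)\le2f_Y(0)^{1-1/m}\le2e\,(f_Y(0)+e^{-m}).$$
Both layers vanish with probability at least $1/2$, so $\mathbb Ef_Y(0)\le2\mathbb P(A_j)$. Therefore
$$\mathbb E[\psi_j^2\mathbf 1_{A_j}]\le\omega^2\big(11\,\mathbb P(A_j)+7e^{-m}\big).\tag{10}$$

**Step 4: Use orthogonality.** The variable $h\mathbf 1_{A_j^c}$ is determined by $M^v$ and the trajectory stopped at $t_j$. By (9), the entries that are never queried contribute at most $2ne^{-m}\omega$ to the level-$i$ term of (5).

For distinct $j,j'\in v$, write
$$\mathbf 1_{A_j}\mathbf 1_{A_{j'}}=\mathbf 1\{t_{j'}\le t_j<T\}+\mathbf 1\{t_j<t_{j'}<T\}.$$
The first indicator is determined at time $t_j$, and $\psi_{j'}$ is $\mathcal G_j$-measurable. Apply (9) with $\chi=\psi_{j'}$, and exchange the roles of $j,j'$ for the second indicator. This gives
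$$|\mathbb E[\psi_j\psi_{j'}\mathbf 1_{A_j}\mathbf 1_{A_{j'}}]|\le4e^{-m}\omega^2.$$
Let $K_v=\sum_{j\in v}\mathbb P(A_j)$. With (10) and $n^2e^{-m}\le1$, we obtain
$$\Big|\mathbb E\Big[h\sum_{j\in v}\psi_j\Big]\Big|\le2ne^{-m}\omega+\Big\|\sum_{j\in v}\psi_j\mathbf 1_{A_j}\Big\|_{L^2}\le C\frac{\Phi}{\tau_i}\sqrt{K_v+1}.\tag{11}$$

**Step 5: Count the queries.** When A2 holds, (7) also holds with $M$ in place of $M^-$, for every cell. Lemma 4(i) and (ii) then give, for each update,
$$\sum_v\sum_{j\in v}\gamma_{k,j}(M^v)\le eb+p^2be^{-m}\le3b.$$
Each queried entry receives total attention above $1/(m^4\tau_i^2)$. Therefore $\sum_vK_v\le3Tbm^4\tau_i^2+p^2e^{-2m}$.

Since $T\tau_i^2\ge1/64$ and $b\ge rp$, the average of $K_v+1$ is at most $4Tbm^4\tau_i^2/(rp)$. The average of (11) over cells is thus at most $Cm^2\Phi\sqrt{Tb/(rp)}$, at every level. Sum over the at most $m$ levels in (5), and use $\Phi^2\le16m^5p/d$. ∎

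## Appendix C: Guarantees for Algorithm 1

Here "with high probability" means with probability at least $1-(pT)^{-5}$. The condition on $b$ gives $2^J\le p$. If $T_0=0$, then $T\le C\ell p$, and the zero estimate has error at most $\alpha^2\le C\ell\Psi$. So assume $T_0>0$, in which case $T_0\ge cT/\ell$.

### C.1 Error within a Single Epoch

**Lemma 5.** *For random signs, with high probability,*
$$\|Y-L^*\|_2^2\le\varepsilon^2:=C\ell^3\Big(\frac{p+d2^J}{T_0}+d^2a^2\Big).$$
*For arbitrary signs, the same holds after adding $C\ell d^2/T_0$ to $\varepsilon^2$.*

*Proof.* Clipping is 1-Lipschitz. By Gaussian concentration, the following hold with high probability:

- No entry outside the support of $S^*$ is clipped.
- Every level-$i$ window average, of the clipped samples or of the noise, is within $\nu_i$ of its mean given $S^*$.
- The epoch average $\bar N$ of the noise satisfies $\|\bar N\|_2^2\le C(p+\ell)/T_0$.

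On this event, $y_{j,i}=0$ outside the support. On the support, $|y_{j,i}-y_{j,i+1}|\le3\nu_i$ for $i<J$.

*Sampling error.* Condition on the samples. We use the matrix Bernstein inequality (Tropp, 2012). For independent centered $p\times p$ matrices $D_l$ with $\|D_l\|_2\le K$, it states that
$$\mathbb P\Big(\Big\|\sum_l D_l\Big\|_2\ge x\Big)\le2p\exp\Big(-\frac{x^2}{2w+2Kx/3}\Big),$$
where $w=\max\{\|\sum\mathbb ED_lD_l^\top\|_2,\|\sum\mathbb ED_l^\top D_l\|_2\}$.

Apply it to the coins in (1). The level-$J$ coins are deterministic, and $2^{i_0}\ge2^J/d$, so
$$w\le9d\sum_{i_0\le i<J}2^{J-i}\nu_i^2\le\frac{C\ell^2d2^J}{T_0},\qquad K^2\le9\max_{i\ge i_0}4^{J-i}\nu_i^2\le\frac{C\ell d2^J}{T_0}.$$
Thus $\|Y-\mathbb E_\xi Y\|_2^2\le C\ell^3d2^J/T_0$ with high probability.

*Bias.* The sum in (1) telescopes in expectation, giving $\mathbb E_\xi Y_j=\bar x_{j,0}-y_{j,i_0}$. Put $B=\mathbb E_\xi Y-L^*-\bar N$. It vanishes outside the support of $S^*$, and
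$$\|B\|_\infty\le2a+4\nu_{i_0},\qquad \nu_{i_0}^2\le C\ell\,(1+2^J/d)/T_0.$$
By A2, $\|B\|_2\le d\|B\|_\infty$. This proves the claim for arbitrary signs.

For random signs, define $B^0$ on the support of $S^*$ by the same formula with $L^*=0$, keeping the noise and thresholds. Set it to zero elsewhere. Then $\|B-B^0\|_\infty\le3a$, so $\|B-B^0\|_2\le3da$.

Clipping and shrinkage are odd functions, so the entries of $B^0$ are independent and symmetric. Condition only on their magnitudes and apply matrix Bernstein. With high probability, $\|B^0\|_2\le C\ell\sqrt d\,\|B^0\|_\infty$. On the event above, $\|B^0\|_\infty\le5a+4\nu_{i_0}$, which completes the proof. ∎

### C.2 Combining the Epochs

**Lemma 6.** *Let $A,A_1,\dots,A_q$ be symmetric $2p\times2p$ matrices, independent of $Z_0$. Suppose $\mathrm{rank}(A)\le2r$ and $\|A_t-A\|_2\le\varepsilon$ for all $t$. Let $P=A_q\cdots A_1$, and let $Q$ be the orthogonal projector onto the range of $PZ_0$. With high probability, $\|(\mathrm{Id}-Q)A\|_2\le6q\varepsilon$.*

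*Proof.* Put $\theta(x)=\|Ax\|/\|x\|$. If $\|x\|=1$ and $x'=A_tx\ne0$, then $\|Ax'\|\ge\langle x',Ax\rangle\ge\|x'\|^2-\varepsilon\|x'\|$. Hence
$$\theta(x')\ge\|x'\|-\varepsilon\ge\theta(x)-2\varepsilon.$$
Iterating this has two consequences.

- If $z$ is a unit vector with $\theta(z)\ge6q\varepsilon$, each factor of $P^\top$ multiplies the norm by at least $4q\varepsilon$. So $\|P^\top z\|\ge(4q\varepsilon)^q$.
- If $APx=0$, then either $Px=0$ or each factor of $P$ multiplies the norm by at most $2q\varepsilon$. So $\|Px\|\le(2q\varepsilon)^q\|x\|$.

Choose $V$ with $2r$ orthonormal columns whose span contains the row space of $AP$. The matrix $V^\top Z_0$ is square and standard Gaussian. Its inverse has norm above $x$ with probability at most $C\sqrt r/x$ (Sankar et al., 2006). By the choice of $q$, with high probability,
$$1+\|Z_0\|_2\,\|(V^\top Z_0)^{-1}\|_2<2^q.$$

Let $z$ be a unit vector with $Qz=0$. For any $x$, the vector $x'=x-Z_0(V^\top Z_0)^{-1}V^\top x$ satisfies $APx'=0$ and $z^\top Px=z^\top Px'$. The second consequence gives $\|P^\top z\|<(4q\varepsilon)^q$. The first then gives $\|Az\|<6q\varepsilon$. ∎

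Apply the lemma with $A=\begin{pmatrix}0&L^*\\L^{*\top}&0\end{pmatrix}$. The matrices $A_t$ of Algorithm 1 do not depend on $Z_0$. The matrix in its last step equals $QA_{q+1}$, which differs from $A$ by a matrix of rank at most $4r$ and norm at most $7q\varepsilon$.

Clipping does not increase the error, and it bounds the error by $4\alpha^2$ in every case. Hence
$$\mathbb E\|\hat L-L^*\|_F^2\le\min\{4\alpha^2,\ Crq^2\varepsilon^2+C/(pT)\}.$$
Substituting $d2^J\le d+C\ell^2sp/b$ and $T_0\ge cT/\ell$ gives the upper bounds in Theorems 2 and 3.

### C.3 Implementation

Round the clipped samples, the thresholds and $Z_0$ to multiples of $\zeta=(pT)^{-C}$. The matrix $Y$ changes by at most $Cp^2\zeta$ in spectral norm and remains independent of $Z_0$. The singular values of $Z_0$ and $V^\top Z_0$ change by at most $2p\zeta$. Both lemmas therefore remain valid.

Now $T_0Y/\zeta$ is an integer matrix with $O(\ell)$-bit entries. All products $Z_t$ can be computed exactly with $O(\ell^2)$ bits per entry. Two are kept at a time, which takes $O(rp\ell^2)$ bits.

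In any window, the expected number of tracked entries is at most $\lceil p^2/2^J\rceil$. With high probability, the number never exceeds $C(p^2/2^J+\ell)$. If it does, we output zero. There are $O(\ell)$ levels and $O(\ell)$ bits per tracked entry, so tracking takes $O(\ell^2p^2/2^J+\ell^3)$ bits. The choice of $J$ and the condition $b\ge Crp\ell^3$ keep the total below $b$. ∎
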